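# A short proof of the consistency–robustness tradeoff for multiagent ski rental

Claude

*Autonomous unpublished manuscript*

## Abstract

Istrate, Bonchiş and Bogdan gave an algorithm for multiagent ski rental in which an agent knows the pledges of the others and has an unreliable prediction of its own active time. Their main theorem bounds its competitive ratio by $\lambda-1+c_{OPT}/\lambda$ for every prediction, and gives an input-specific bound for correct predictions. We prove this theorem, for the same algorithm and with the same bounds, from one short lemma and one chain of inequalities. The lemma also yields their characterization of optimal algorithms without self-predictions. Our proof covers a range of inputs that the original argument misses.

## 1 Introduction

An online algorithm with predictions should perform well when its predictor is right (*consistency*) and remain competitive when it is wrong (*robustness*). Ski rental is a standard test of this idea. Kumar, Purohit and Svitkina [KPS18] obtained a tradeoff between the two goals, and Wei and Zhang [WZ20] proved matching lower bounds. Later work considers *prediction-specific guarantees* [LCL25] and *distributional predictions* [CD26, KF26]. Other variants, without predictions, have *buying costs revealed online* [CGT+19] or *group passes* [WSB+25].

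Istrate, Bonchiş and Bogdan [IBB25] brought predictions to online games [EN16], through a problem in which agents pool money for a group license. Their main result is a tradeoff for an agent that predicts the others perfectly and itself imperfectly. It is Theorem 6 of [IBB25], and is also stated as Theorem 8 of the earlier preprint [IBB24]. We know of no analysis of their algorithm outside these two papers, and we compare our proof with the later one.

**Our Contributions.** The algorithm and the bounds are due to [IBB25]. We contribute a simpler proof, which assumes no result from that paper or any other. It rests on three observations.

- **The offline optimum has the fixed-price form on every input.** It equals $\min(T,M)$, where $T$ is the active time and $M$ is the least total cost of buying. Days with price 0 or 1 are no exception.
- **One dichotomy replaces the case analyses.** An agent planning to buy on day $r$ either behaves optimally or faces an optimum of at least $\min(r,M)$.
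- **The candidate purchase days need not be ordered.** The algorithm has a reset step that the original proof does not use. It disposes of the case that the ordering lemmas were there to exclude.

Table 1 shows the effect. Section A.4 says which ingredients are inherited, and describes the gap that our proof closes.

**Table 1: The two proofs of the main theorem.**

| Step | In [IBB25] | Here |
|---|---|---|
| Offline optimum | two lemmas, with a hypothesis on prices (App. A.1) | one sentence, no hypothesis |
| Ratio of a fixed purchase day | six cases (App. A.4) | two cases |
| Effect of the prediction | a separate theorem with nine cases (App. A.6) | direct check of the two branches |
| Order of the purchase days | two lemmas and a corollary (App. A.7) | not needed |
| Robustness of the day $r_2$ | a lemma bounding $P_{r_2}/r_2$ (App. A.7) | one display bounding $P_{r_2}/OPT_{r_2}$ |

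**Outline.** Section 2 fixes the model. Section 3 states the lemma and its consequence for agents without self-predictions. Section 4 states the algorithm and the main theorem, and Sections 5 and 6 discuss scope and open questions. **Complete proofs are in the Supplemental Material.**

## 2 Preliminaries

We use the usual language of competitive analysis [BEY98]. All ratios are strict, with no additive constant.

In *multiagent ski rental*, each active agent either rents a resource for 1 per day or pledges money towards a license of price $B$. Once the pledges of a single day reach $B$, they are paid and the resource becomes free for everyone. On a day when they fall short, they are cancelled and the agents rent. An agent that knows the others' pledges therefore knows what it would have to contribute on each day. It faces the following problem, which is the setting of the main theorem.

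**Definition 1 (Ski rental with known varying prices [IBB25]).** The agent knows prices $p_1,p_2,\ldots\in\{0,\ldots,B\}$, but not its number $T\ge1$ of active days. Each day it rents for 1 or buys at that day's price. A day with price 1 is a *bargain day*, and a day with price 0 is a *free day*. The sequence ends at its first free day, if there is one. Let $D$ be the set of days that have a price, and put

$$P_i=i-1+p_i\quad(i\in D),\qquad M_t=\min\{P_i: i\in D,\ i\le t\},\qquad M=\min_{i\in D}P_i .$$

Our $M$ is the $M_*(p)$ of [IBB25]. If $p_1=0$, nothing is paid and there is no ratio to bound. We therefore assume $p_1\ge 1$, so that $M\ge1$.

For $r\in D$, let $A_r$ be the algorithm that rents until day $r$ and buys on that day if it is still active. It pays $T$ if $T<r$, and $P_r$ otherwise. An offline agent rents throughout or buys on some day up to $T$, so its optimal cost is

$$OPT_T=\min(T,M_T).$$

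## 3 Perfect Others' Predictions, No Self-Predictions

The following lemma is the only auxiliary result we need.

**Lemma 1.**

(a) $OPT_T=\min(T,M)$ for every $T\geq 1$.

(b) For every $r\in D$, algorithm $A_r$ never pays more than $P_r$, and its competitive ratio is exactly $P_r/OPT_r$.

Accordingly, define

$$c=\min_{r\in D}\frac{P_r}{OPT_r}\ \ge 1 .$$

The minimum is attained, since $P_r\ge r-1$ while $OPT_r\le M$. The next result identifies $c$ with the quantity $c_{OPT}(p)$ of [IBB25].

**Theorem 1 ([IBB25, Theorem 3]).** The best competitive ratio of a deterministic algorithm without self-predictions is $c$. It is achieved exactly by the algorithms $A_r$ with $P_r/OPT_r=c$. Moreover:

(a) $A_r$ is 1-competitive if and only if $r=M$ is a bargain day or $r=M+1$ is a free day.

(b) With $Q_M=\min\{P_r: r\in D,\ r\ge M\}$, we have $c=\min\big(\{P_r/r:r\le M\}\cup\{Q_M/M\}\big)$. Every optimal day $r\ge M$ has $P_r=Q_M$.

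## 4 Trading Consistency for Robustness

The agent now also receives a prediction $\widehat T\ge1$ of $T$.

**Definition 2.** Let $r_0$ be the last day with $P_{r_0}=M$, and let $r_1$ be the first day with $P_{r_1}/OPT_{r_1}=c$. For $\lambda\in(0,1]$ put

$$s=\lceil(1-\lambda)(r_0-1)+\lambda r_1\rceil,\qquad \gamma=\lambda-1+\frac c\lambda .$$

**Algorithm 1 ([IBB25, Algorithm 2]).**

1. Let $r_2$ be the first day minimizing $P_t-\lambda\,OPT_t$ over $t\in D$ with $t\ge s$. If $P_{r_2}>P_{r_1}$, *reset* $r_2$ to $r_1$.
2. Let $r_3$ be any day minimizing $P_r/r$ over $r\in D$ with $P_r\le\gamma\,OPT_r$.
3. If day $M$ is a bargain day or day $M+1$ is free, run $A_d$ for the first such day $d$.
4. Otherwise, run $A_{r_2}$ if $\widehat T\ge M_{\widehat T}$, and run $A_{r_3}$ if not.

We list Steps 1 and 2 first so that $r_2$ and $r_3$ are defined on every input. Both days exist. In Step 1, $s\in D$ because $1\le s\le\max(r_0,r_1)$, and the objective tends to infinity if $D$ is infinite. In Step 2, the feasible set is finite, and it contains $r_1$ because

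$$\gamma-c=(1-\lambda)(c/\lambda-1)\ge0 .$$

Write $c_A(p,T;\widehat T)$ for the cost of Algorithm 1 divided by $OPT_T$.

**Theorem 2 (Main theorem, [IBB25, Theorem 6]).** For all $p$, $T$, $\widehat T$ and $\lambda\in(0,1]$,

$$c_A(p,T;\widehat T)\le\lambda-1+\frac{c}{\lambda}.$$

When the prediction is correct,

$$c_A(p,T;T)\le\begin{cases}\max\left(\dfrac{P_{r_2}}{M},\dfrac{P_{r_3}}{r_3}\right)&\text{if } r_3\le M,\\[3mm] \dfrac{P_{r_2}}{M}&\text{otherwise.}\end{cases}$$

**Example 1.** The robustness bound can be attained with $\lambda<1$. Take $p=(4,4,4,3,4,4,\ldots)$, so that $P=(4,5,6,6,8,9,\ldots)$. Then $M=4$, $r_0=1$, $r_1=4$ and $c=3/2$. For $\lambda=1/2$ we get $s=r_2=2$. With $\widehat T=4$ and $T=2$, the algorithm pays 5 against an optimum of 2, and $5/2=\gamma$.

## 5 Limitations

We simplify the analysis of an existing algorithm and do not claim that its tradeoff is Pareto optimal. As in [IBB25], the consistency bound depends on the input, and the others' pledges must be known exactly. We do not revisit that paper's results on pessimal others' predictors, or its lemma on how the guarantees vary with $\lambda$. Theorem 2 depends on neither.

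## 6 Conclusions and Further Directions

With known prices, multiagent ski rental can be analyzed much like the classical problem, with $M$ in the role of the buying price. The bounds use nothing about the threshold $s$ beyond $s\ge\lambda r_1$, so the same proof applies to other ways of interpolating between purchase days.

It would be interesting to find an equally short treatment of randomized algorithms, or of an others' predictor with bounded error. In the latter setting the agent no longer knows $M$, and a pledge may fail to secure the license.

## A Supplemental Material. Proofs

### A.1 Proof of Lemma 1

(a) Every day $i>T$ has $P_i\ge i-1\ge T$, so including these days in $\min(T,M_T)$ does not change the minimum.

(b) Algorithm $A_r$ pays either $P_r$ or $T\le r-1\le P_r$. If $T<\min(r,M)$, it pays $T=OPT_T$, and its ratio is $1\le P_r/OPT_r$. Otherwise $OPT_T\ge\min(r,M)=OPT_r$, and its ratio is again at most $P_r/OPT_r$. Equality holds at $T=r$. ∎

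### A.2 Proof of Theorem 1

Before buying, a deterministic algorithm learns only that it is still active. So it is one of the $A_r$, or it pays rent forever and has unbounded ratio. The first two assertions now follow from Lemma 1(b).

For (a), we have $P_r=\min(r,M)$ exactly when $P_r=M\le r$. As $P_r=r-1+p_r$, this means that $(r,p_r)$ is $(M,1)$ or $(M+1,0)$. For (b), note that $OPT_r=r$ for $r\le M$ and $OPT_r=M$ for $r\ge M$. ∎

### A.3 Proof of Theorem 2

If Step 3 applies, then $P_d=M=OPT_d$. The ratio is 1 by Lemma 1(b), and all the claimed bounds are at least 1. So suppose that Step 4 applies.

**Robustness.** By Lemma 1(b), it suffices to show that $P_r\le\gamma\,OPT_r$ for $r\in\{r_2,r_3\}$. For $r_3$ this holds by definition.

If $r_2\ge r_1$, the reset guarantees $P_{r_2}\le P_{r_1}=c\,OPT_{r_1}\le\gamma\,OPT_{r_2}$.

If $r_2<r_1$, no reset took place, so $\lambda r_1\le s\le r_2<r_1$. Hence $r_1$ was a candidate in Step 1, and $\lambda\,OPT_{r_1}\le\min(r_2,M)=OPT_{r_2}$. Since $c\ge\lambda$,

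$$P_{r_2}-\lambda\,OPT_{r_2}\ \le\ P_{r_1}-\lambda\,OPT_{r_1}\ =\ (c-\lambda)\,OPT_{r_1}\ \le\ \Big(\frac c\lambda-1\Big)OPT_{r_2}.\tag{1}$$

This says that $P_{r_2}\le\gamma\,OPT_{r_2}$.

**Consistency.** Let $\widehat T=T$. If $T\ge M_T$, then $T\ge M$, so $OPT_T=M$. The algorithm runs $A_{r_2}$ and pays at most $P_{r_2}$, giving ratio at most $P_{r_2}/M$.

If $T<M_T$, then $T=OPT_T\le M$ and the algorithm runs $A_{r_3}$. When $r_3\le M$, Lemma 1 bounds the ratio by $P_{r_3}/r_3$. When $r_3>M$, the algorithm rents throughout, and the ratio is $1\le P_{r_2}/M$. ∎

### A.4 Relation to the original proof

**What is inherited.** The principle that the worst case occurs on the purchase day is classical; see, for instance, the proof of [KPS18, Theorem 2.2]. The two formulas in Lemma 1 appear in [IBB25], under a hypothesis on bargain and free days and with longer proofs. Inequality (1) is the computation in Appendix A.7 of that paper, carried out with $OPT_r$ in place of $r$. Example 1 makes both of its inequalities tight. The simplification lies in reaching (1), and deducing the theorem from it, without the other steps in Table 1.

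**What is repaired.** The original computation bounds $P_{r_2}/r_2$, whereas robustness requires a bound on $P_{r_2}/OPT_{r_2}$. The latter is larger when $r_2>M$. The computation also starts from

$$P_{r_2}-\lambda r_2\le P_{r_1}-\lambda r_1,\tag{2}$$

which can fail when $r_1>M$.

Both problems occur for $p=(4,4,4,4,4,4,0)$. Here $P=(4,5,6,7,8,9,6)$, $M=4$, $r_0=1$ and $r_1=7$, and Step 3 does not apply.

- For $\lambda=1$ we get $r_2=7$. Then $P_{r_2}/r_2=6/7$, while the competitive ratio of $A_{r_2}$ is $3/2$.
- For $\lambda=2/7$ we get $r_2=2$, and (2) reads $31/7\le4$, which is false.

Inequality (1) and the reset argument hold regardless of how $r_1$ and $r_2$ compare with $M$, so the theorem is true as originally stated.
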